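# Two Approximation Thresholds for the Cardinality Constrained Knapsack Polytope with Coefficients of Both Signs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a cardinality constrained knapsack problem, at most $K$ of $n$ bounded continuous variables may be positive. De Farias and Nemhauser derived facets for this problem when the knapsack coefficients are nonnegative, and proposed the case of negative coefficients for further study. We determine how well a limited number of valid inequalities can do in that case, for fixed $K$, positive right-hand sides, and objectives of arbitrary sign.

With $m<K$ knapsack constraints, the optimal value is at least $1-m/K$ times the bound given by the trivial inequalities. We prove that any larger constant requires $2^{\Omega(n)}$ inequalities in the worst case, even if the usual auxiliary 0-1 variables are allowed.

For one knapsack constraint we find a second threshold. Suppose that the coefficients are at most $W$ times the right-hand side in absolute value, with $W$ large and at most $2^{\sqrt n}$. For factors strictly between $1-\frac1K$ and $1-\frac1K+\frac1{K(K-1)}$, the worst-case number of inequalities needed is $(nW)^{\Theta(1)}$. For factors strictly between the latter number and 1, it is $n^{\Theta(\log W)}$.

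**Keywords:** cardinality constraint, knapsack polytope, approximate formulation, lower bound

## 1 Introduction

Let $n$, $m$, and $K$ be positive integers with $m<K$. Let $A$ be a real $m\times n$ matrix, and let $b\in\mathbb R^m$ have positive components. We consider the problem of maximizing $cx$ subject to

$$Ax\le b, \tag{1}$$
$$x \text{ has at most } K \text{ positive components}, \tag{2}$$
$$0\le x_j\le 1,\quad j=1,\dots,n. \tag{3}$$

We write $S$ for the feasible set, $PS=\operatorname{conv}(S)$, and $\operatorname{opt}(c)=\max\{cx:x\in S\}$. Since $b>0$, the polytope $PS$ is full-dimensional and contains the origin. When $m=1$ we write (1) as $ax\le b$, and the problem is the *cardinality constrained knapsack problem*.

The traditional model of (2) uses a vector $y\in\{0,1\}^n$ with $x\le y$ and $\sum_j y_j\le K$. We denote by $PM$ the convex hull of the feasible pairs $(x,y)$.

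De Farias and Nemhauser [4] dispensed with $y$ and studied $PS$ directly, under the assumption $0\le a_j\le b$. They began with the valid inequality

$$\sum_{j=1}^n x_j\le K, \tag{4}$$

and then obtained three families of facets by lifting cover inequalities. They pointed out that a negative coefficient cannot be removed by complementing its variable, because this would destroy (2), and they called for a study of that case. Our purpose is to find out how much any list of valid inequalities of a given length can achieve there.

**Definition** *A* formulation *is a finite system of linear inequalities in $x$ that are valid for $PS$. A* mixed formulation *is a finite system of linear inequalities in $(x,y)$ that are valid for $PM$. The* size *of a system is its number of inequalities. The system has* guarantee *$\gamma\in(0,1]$ if $\gamma x\in PS$ for each of its solutions.* □

Equivalently, $\operatorname{opt}(c)$ is at least $\gamma$ times the LP bound for every $c\in\mathbb R^n$. The system may depend on $A$, $b$, and $K$ in any way, but not on $c$. Every formulation is also a mixed formulation. We call (1), (3), and (4) the *trivial formulation*.

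Our first result is that no system of subexponential size improves the worst-case guarantee of the trivial formulation by a constant.

**Theorem 1** *Fix $1\le m<K$. The trivial formulation always has guarantee $1-m/K$. For every $\gamma>1-m/K$ there is a $\kappa>0$ with the following property. For all large $n$ there is an instance, with integer data of polynomial encoding length, for which every mixed formulation with guarantee $\gamma$ has size at least $2^{\kappa n}$.*

For fixed $K$, the three explicit families of [4] have $O(n^K)$ members in total. By Theorem 1, no counterpart of comparable size for coefficients of both signs can raise the guarantee.

The instances of Theorem 1 have very large coefficients, so it is natural to ask what happens when the coefficients are moderate. Let $m=1$, and define

$$\gamma_1=1-\frac1K,\qquad \gamma_2=1-\frac1K+\frac1{K(K-1)}.$$

Given $K$ and $\gamma$, let $f(n,W)$ be the least number such that every instance with $n$ variables and $\max_j|a_j|\le Wb$ has a formulation with guarantee $\gamma$ and at most that size.

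**Theorem 2** *Fix $K\ge2$ and $\gamma\in(0,1)$. There is a $W_0$ such that, for $W_0\le W\le 2^{\sqrt n}$,*

$$f(n,W)=\begin{cases}\Theta(n)&\text{if }\gamma\le\gamma_1,\\ (nW)^{\Theta(1)}&\text{if }\gamma_1<\gamma<\gamma_2,\\ n^{\Theta(\log W)}&\text{if }\gamma_2<\gamma<1.\end{cases}$$

*The upper bounds hold for all $n,W\ge2$. The lower bounds hold also for mixed formulations, and with integer coefficients and $b=1$.*

For example, let $K=3$. Polynomial size is attainable for all instances exactly when $\gamma\le2/3$. For integer data bounded by $n$, it is attainable when $\gamma<5/6$ and unattainable when $\gamma>5/6$. Under the assumption of [4] we may take $W=2$, and then every fixed $\gamma<1$ is attainable with polynomial size. Both thresholds are therefore caused by the negative coefficients.

Approximate formulations of knapsack sets were studied by Van Vyve and Wolsey [11], Bienstock [2], and Bienstock and McClosky [3]. The closest earlier result that we know is due to Faenza and Sanità [6]. They showed that 0-1 knapsack polytopes may need $n^{\Omega(\sqrt n)}$ inequalities in the original variables to reach a fixed guarantee close to 1. Their construction uses solutions whose support grows with $n$, and it does not locate a threshold. See [5] for the covering version. For cardinality constraints, further cuts were derived in [8], and an approximation scheme for nonnegative data is given in [1].

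Exponential lower bounds that allow arbitrary auxiliary variables are known for 0-1 knapsack polytopes [10]. No bound of that kind is possible here. For fixed $K$, the polytope $PS$ has polynomially many vertices, so one auxiliary variable per vertex gives an exact description of polynomial size. Our lower bounds measure the cost of working only with $x$, or with $x$ and $y$.

The lower bounds build on an idea used in [6, 7, 9], which is to exhibit many points that must be cut off although no valid inequality cuts off many of them. Instead of examining pairs of such points, we average all those cut off by one inequality and apply the subadditivity of entropy. The upper bounds begin with geometric rounding, a standard device that is also used in [6].

Section 2 gives the guarantee of the trivial formulation. Section 3 constructs one family of instances and derives all the lower bounds from it. Section 4 proves the matching upper bounds, and Section 5 lists some open questions.

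## 2 The Trivial Formulation

In this section we prove the first assertion of Theorem 1. The proof is the usual count of the fractional components of a vertex, which appears for $m=1$ in the proof of Proposition 8 of [4].

**Proposition 1** *The trivial formulation has guarantee $1-m/K$.*

**Proof** Let $Q$ be the polytope defined by (1), (3), and $\sum_jx_j\le K-m$. If $x$ satisfies the trivial formulation, then $(1-m/K)x\in Q$, because $b>0$.

A vertex of $Q$ has at most $m+1$ fractional components. If it has none, it has at most $K-m$ positive components. If it has at least one, then at most $K-m-1$ of its components equal 1. In both cases it satisfies (2), so $Q\subseteq PS$. □

Every mixed formulation with a positive guarantee has size at least $n$. Indeed, $x$ is bounded on its solution set. Hence every vector in the kernel of its constraint matrix has $x$-part zero, and the matrix has rank at least $n$. This settles the first case of Theorem 2.

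Also, adding variables to an instance cannot reduce the size needed, since they can be set to 0 in any mixed formulation. It therefore suffices to prove lower bounds for instances with at most $n$ variables.

## 3 Lower Bounds

In this section the variables are divided into blocks whose coefficients have very different magnitudes. We first illustrate the effect of this in the simplest case.

**Example 1** Let $K=2$, let $R$ be large, and let (1) be

$$\sum_g R^g(x_{g0}-x_{g1})\le1.$$

Consider the feasible points at which the left-hand side is 0. Two variables of the same block can both equal 1. If the two positive variables lie in different blocks, the one in the higher block is at most $1/R$. So, however we select one variable from each block, the selected variables sum to at most $1+1/R$ at these points. There are exponentially many selections, and the average of the resulting inequalities is no stronger than (4). □

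### 3.1 The Instances

Let $\ell\ge1$, $h\ge K-1$, and $R\ge K$ be integers. For $g=1,\dots,\ell+m$, let $v_g=(1,g,\dots,g^{m-1})^T$. Any $m$ of these vectors are linearly independent. Every component of $b$ is 1, and there are two kinds of blocks.

- A *main block* $g\le\ell$ has a variable $x_{g0}$ with column $(K-1)R^gv_g$, and variables $x_{g1},\dots,x_{gh}$ with column $-R^gv_g$. We put $z_g(x)=(K-1)x_{g0}-\sum_{i=1}^hx_{gi}$.
- A *buffer block* $g>\ell$ has two variables $x_{g0}$ and $x_{g1}$, with columns $R^gv_g$ and $-R^gv_g$. We put $z_g(x)=x_{g0}-x_{g1}$.

There are $\ell(h+1)+2m$ variables, and $Ax=\sum_gz_g(x)R^gv_g$. We denote the unit vectors by $e_{gi}$.

For $x\in S$, let $T(x)$ consist of the $m$ highest blocks that contain a positive variable, or of all such blocks if there are fewer than $m$. Define

$$\eta(x)=\sum_{g\in T(x)}|z_g(x)|.$$

**Lemma 1** *Fix $K$, $m$, and $\delta\in(0,1)$. There is a choice of $R$, bounded by a polynomial in $\ell$ and independent of $h$, for which the following hold. When $m=1$, it is also independent of $\ell$.*

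1. *If $X$ is a random point of $S$ with finitely many values and $\mathbb E[AX]=0$, then $\mathbb E[\eta(X)]\le\delta$.*
2. *For every main variable $x_{gi}$ there is a point $w_{gi}\in S$ with $Aw_{gi}=0$ that agrees with $e_{gi}$ on the main blocks, and whose buffer components sum to at most $\delta/K$.*

**Proof** Choose $C\ge1$ such that $\|v_g\|_1\le C$ for all $g$, and

$$\sum_g|t_g|\le C\Big\|\sum_gt_gv_g\Big\|_1$$

whenever at most $m$ of the $t_g$ are nonzero. By Cramer's rule, $C$ can be taken polynomial in $\ell$. When $m=1$, we take $C=1$. Let $R=\lceil2K^2C^2/\delta\rceil$.

Let $x\in S$ be nonzero, and let $q=\min T(x)$. At most $K$ of the numbers $z_g(x)$ are nonzero, and each has absolute value at most $K$. Therefore

$$R^q\eta(x)\le C\Big\|\sum_{g\in T(x)}z_g(x)R^gv_g\Big\|_1\le C\big(\|Ax\|_1+K^2CR^{q-1}\big).$$

Thus $\eta(x)\le(C\|Ax\|_1+K^2C^2)/R$, and this holds also for $x=0$. Each component of $AX$ is at most 1 and has mean 0, so $\mathbb E\|AX\|_1\le2m\le K^2$. This proves statement 1.

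The column of a main variable has norm at most $KCR^\ell$. Its negative can therefore be written as $\sum_{q>\ell}t_qR^qv_q$ with $\sum_q|t_q|\le KC^2/R\le\delta/K$. In each buffer block $q$, give the value $|t_q|$ to the variable of the appropriate sign. Together with $e_{gi}$, this gives a point with at most $m+1\le K$ positive components, which proves statement 2. □

From now on $R$ is chosen as in Lemma 1.

Call a vector *balanced* if it is the sum of $e_{g0}$ and $K-1$ distinct vectors $e_{gi}$, $i\ge1$, of the same main block. Balanced vectors belong to $S$ and to the kernel of $A$.

Let $\xi\ge0$ be supported on the main blocks. Define $\operatorname{cost}(\xi)$ to be the least sum of coefficients in a representation of $\xi$ as a nonnegative combination of balanced vectors and unit vectors. This function is convex, and it is at most the sum of the components of $\xi$. Define also

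$$\Phi(\xi)=\sum_{g,i}\xi_{gi}w_{gi},\qquad \Psi(\xi)=\big(\Phi(\xi),\ \xi+5\delta\chi\big),$$

where $\chi$ is the incidence vector of the $2m$ buffer variables. The map $\Psi$ is affine, and $A\Phi(\xi)=0$.

**Lemma 2** *If the components of $\xi$ sum to $K$ and $\operatorname{cost}(\xi)\le1+2\delta$, then $\Psi(\xi)\in(1+13m\delta)PM$.*

**Proof** Take a cheapest representation of $\xi$. Let $\alpha$ and $\beta$ be the total coefficients of its balanced vectors and its unit vectors. Then $K\alpha+\beta=K$ and $\alpha+\beta\le1+2\delta$, so $\alpha\le1$ and $\beta\le4\delta$.

If $u$ is balanced, then $\Phi(u)-u$ is nonnegative, is supported on the buffer blocks, and lies in the kernel of $A$. Its components sum to at most $\delta$. Since the vectors $v_g$, $g>\ell$, are independent, it is a nonnegative combination of the points $e_{g0}+e_{g1}\in S$, $g>\ell$, with total coefficient at most $\delta$.

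Hence $\Phi(\xi)$ is a nonnegative combination of balanced vectors, points $w_{gi}$, and these buffer points, with total coefficient at most $1+3\delta$. Pair each point with the incidence vector of its support, to obtain a point of $PM$. The $y$-part of the resulting combination equals $\xi$ on the main blocks. On each buffer variable it is at most $\beta+\delta\le5\delta$.

We raise the buffer components of $y$ to $5\delta$ by adding multiples of the points $(0,e_{gi})\in PM$, with total coefficient at most $10m\delta$. Since $0\in PM$, the lemma follows. □

### 3.2 Counting Inequalities

For a probability distribution $p$, let $H(p)=-\sum_ip_i\ln p_i$.

**Lemma 3** *Let $D$ be a finite nonempty set, and let $\gamma_0,\Delta>0$. For $g\le\ell$ and $i\in D$, let $\xi^{g,i}\ge0$ be supported on block $g$, with components summing to $K$. For $\sigma\in D^\ell$, put $\xi^\sigma=\frac1\ell\sum_g\xi^{g,\sigma_g}$. Suppose that:*

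1. *For every $\sigma$ there is a vector $c$ with $c\,\Phi(\xi^\sigma)=K$ and $cx\le K\gamma_0+\eta(x)$ for all $x\in S$.*
2. *For every $g\le\ell$ and every distribution $p$ on $D$ with $H(p)\ge\ln|D|-\Delta$, we have $\operatorname{cost}(\sum_ip_i\xi^{g,i})\le1+\delta$.*

*Then every mixed formulation with guarantee $\gamma>(\gamma_0+\delta)(1+13m\delta)$ has size at least $\exp(\delta\Delta\ell/K)$.*

**Proof** Let $t=1+13m\delta$. Suppose that $\Psi(\xi^\sigma)/t$ satisfies the system. Then $(\gamma/t)\Phi(\xi^\sigma)$ is the mean of a random point $X$ of $S$ with finitely many values, and $\mathbb E[AX]=0$. By condition 1 and Lemma 1, $K\gamma/t\le K\gamma_0+\delta$, contrary to the choice of $\gamma$. So each of the points $\Psi(\xi^\sigma)/t$ violates some inequality of the system.

Fix an inequality, and let $\Sigma$ be the set of those $\sigma$ whose points violate it. Assume that $\Sigma\ne\emptyset$. Choose $\sigma$ uniformly from $\Sigma$. Let $p^g$ be the distribution of $\sigma_g$, and let $\bar\xi$ be the mean of $\xi^\sigma$. Because $\Psi$ is affine, $\Psi(\bar\xi)/t$ violates the same inequality, and so it is not in $PM$. By Lemma 2, $\operatorname{cost}(\bar\xi)>1+2\delta$.

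Let $\ell'$ be the number of blocks with $H(p^g)<\ln|D|-\Delta$. Convexity and condition 2 give

$$\operatorname{cost}(\bar\xi)\le1+\delta+K\ell'/\ell.$$

Thus $\ell'>\delta\ell/K$. By the subadditivity of entropy,

$$\ln|\Sigma|\le\sum_gH(p^g)\le\ell\ln|D|-\delta\Delta\ell/K.$$

The sets $\Sigma$ cover $D^\ell$, and the bound follows. □

We apply Lemma 3 twice. In the first application, the objective depends on a choice of sign in every block.

**Proposition 2** *Fix $m<K$ and $\gamma>1-m/K$, and let $h=K-1$. For a small enough fixed $\delta$, every mixed formulation with guarantee $\gamma$ has size $2^{\Omega(\ell)}$.*

**Proof** Let $\gamma_0=1-m/K$, and choose $\delta$ with $\gamma>(\gamma_0+\delta)(1+13m\delta)$. Let $D=\{0,\dots,K-1\}$ and $\xi^{g,i}=Ke_{gi}$. Given $\sigma$, define

$$cx=\sum_{g\le\ell:\ \sigma_g=0}\frac{z_g(x)}{K-1}-\sum_{g\le\ell:\ \sigma_g\ne0}z_g(x).$$

At $\Phi(\xi^\sigma)$ every main block contributes $K/\ell$, so the value is $K$.

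Now let $x\in S$. The blocks of $T(x)$ contribute at most $\eta(x)$. Any other block contributes at most the number of its positive variables. If such a block has a positive variable, then $T(x)$ contains at least $m$ of the positive variables. Hence $cx\le K-m+\eta(x)$, which is condition 1.

Let $p$ be a distribution on $D$, and let $\mu=\min_ip_i$. Use the balanced vector of block $g$ with coefficient $K\mu$, and unit vectors for the remainder. This gives

$$\operatorname{cost}\Big(\sum_ip_i\xi^{g,i}\Big)\le1+K(1-K\mu).$$

The uniform distribution is the only maximizer of $H$. By compactness, there is a $\Delta>0$, depending only on $K$ and $\delta$, such that $H(p)\ge\ln K-\Delta$ implies $K(1-K\mu)\le\delta$. This is condition 2. □

**Proof of Theorem 1** Use Proposition 1, and Proposition 2 with $\ell=\lfloor(n-2m)/K\rfloor$. By Lemma 1, each coefficient has $O(n\log n)$ bits. □

In the second application, the objective singles out one of many identical variables in every block.

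**Proposition 3** *Fix $m=1$, $K\ge3$, and $\gamma>\gamma_2$, and let $h\ge4^{K-1}$. For a small enough fixed $\delta$, every mixed formulation with guarantee $\gamma$ has size $h^{\Omega(\ell)}$.*

**Proof** Let $\gamma_0=\gamma_2$, and choose $\delta$ as before. Let $D=\{1,\dots,h\}$ and $\xi^{g,i}=e_{g0}+(K-1)e_{gi}$. Given $\sigma$, define

$$cx=\sum_{g\le\ell}(x_{g0}+x_{g\sigma_g}).$$

Then $c\,\Phi(\xi^\sigma)=K$.

Let $x\in S$ be nonzero. If a positive variable of $x$ does not occur in $cx$, then $cx\le K-1$. Otherwise $T(x)$ consists of one main block $g$, and $\eta(x)=|(K-1)x_{g0}-x_{g\sigma_g}|$. If only one of these two variables is positive, it is at most $\eta(x)$, so $cx\le K-1+\eta(x)$. If both are positive, then $x_{g0}\le(1+\eta(x))/(K-1)$, and the other variables contribute at most $K-1$. In every case,

$$cx\le K-1+\frac1{K-1}+\eta(x)=K\gamma_2+\eta(x).$$

This is condition 1.

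Let $\Delta=\frac{\ln h}{K-1}-\ln2$, which is at least $\frac{\ln h}{2(K-1)}$. If $p_i>1/(K-1)$ for some $i$, then

$$H(p)\le\ln2+(1-p_i)\ln h<\ln h-\Delta.$$

So $H(p)\ge\ln h-\Delta$ implies $(K-1)p\in[0,1]^h$. In that case $(K-1)p$ is a convex combination of 0-1 vectors with $K-1$ ones. Therefore $\sum_ip_i\xi^{g,i}$ is a convex combination of balanced vectors, and its cost is at most 1. This is condition 2. □

**Corollary 1** *The lower bounds of Theorem 2 hold.*

**Proof** For $m=1$, the number $R$ is a constant and the largest absolute value of a coefficient is $R^{\ell+1}$. Take $\ell=\lfloor\log_RW\rfloor-1$. When $W_0$ is large, $\ell=\Theta(\log W)$, $\ell\le\sqrt n$, and $n$ is large.

For $\gamma>\gamma_1$, Proposition 2 gives the bound $W^{\Omega(1)}$. Together with the bound $n$ from Section 2, this gives $(nW)^{\Omega(1)}$. For $\gamma>\gamma_2$, apply Proposition 3 with $h=\lfloor(n-2)/\ell\rfloor-1=\Omega(\sqrt n)$. □

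## 4 Upper Bounds for a Single Knapsack Constraint

In this section $m=1$. We scale the constraint so that $b=1$ and $|a_j|\le W$, where $W\ge2$, and we fix $0<\delta\le1/(2K)$. Constants in bounds on the number of objects may depend on $K$ and $\delta$. Constants in error terms $O(\delta)$ depend only on $K$.

The set $S$ is a union of continuous knapsack polytopes, one for each allowed support. Hence a vertex of $PS$ has at most one fractional component, and it satisfies $ax=1$ if it has one. In particular, $PS$ has $n^{O(1)}$ vertices.

### 4.1 Rounded Instances

Call an instance *rounded* if every nonzero $|a_j|$ is an integer power of $1+\delta$ in $[\delta/(2K),W]$. A *class* is a maximal set of variables with the same coefficient. A rounded instance has $L=O(\log W)$ classes.

**Lemma 4** *Suppose that every rounded instance has a formulation of size at most $M$ with guarantee $\gamma$. Then every instance has one of size at most $M$ with guarantee $\gamma/(1+\delta)^2$.*

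**Proof** If $|a_j|<\delta/K$, let $a'_j=0$ and $t_j=1$. Otherwise, let $a'_j$ have the sign of $a_j$, let $|a'_j|$ be the least power of $1+\delta$ that is at least $|a_j|/(1+\delta)$, and let $t_j=a_j/((1+\delta)a'_j)$. In both cases $1/(1+\delta)\le t_j\le1$.

Let $S'$ be the feasible set for $a'x\le1$, and let $U=\operatorname{diag}(t)$. If $x\in S$, the variables with $a'_j=0$ contribute at most $\delta$ to $ax$ in absolute value. So $a'Ux\le1$, and $Ux\in S'$. Conversely, if $Ux\in S'$, then $x_j\le1+\delta$ for all $j$, and $ax\le(1+\delta)^2$. Thus

$$S\subseteq U^{-1}S'\subseteq(1+\delta)^2S.$$

Substituting $Ux$ into a formulation for $S'$ proves the lemma. □

**Proposition 4** *For a rounded instance, $PS$ has $n^{O(\log W)}$ facets.*

**Proof** Let $cx\le c_0$ define a facet that is not contained in any hyperplane $x_j=0$. In each class with more than $K$ variables, raise every coefficient below the $K$th largest to that value. The inequality remains valid, because a feasible point can be permuted within each class so that it uses only the $K$ variables with the largest coefficients.

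If $c_j$ was raised, then $x_j=0$ on the facet, a contradiction. So $c$ is constant on each class, apart from at most $K-1$ exceptional variables.

There are $n^{O(L)}$ choices of the exceptional variables. Each choice confines $(c,c_0)$ to a subspace of dimension at most $KL+1$. Within that subspace, $(c,c_0)$ is determined up to scaling by at most $KL$ vertices of the facet. These can be chosen in $n^{O(L)}$ ways. □

### 4.2 Formulations of Pseudopolynomial Size

The exponent in Proposition 4 arises because every class may have exceptional variables. We now show that any guarantee below $\gamma_2$ can be reached with inequalities that have exceptional variables in only a bounded number of classes.

Consider a rounded instance and a vector $c$ with $\operatorname{opt}(c)=1$. We increase $c$ in two steps, first to $\bar c$ and then to $c^*$.

By Proposition 1, the trivial formulation has value at most 2. By LP duality, there is a $\lambda\ge0$ with

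$$\lambda+\max\{(c-\lambda a)x: x\text{ satisfies (3) and (4)}\}\le2.$$

Hence $\lambda\le2$ and $c_j-\lambda a_j\le2$ for all $j$. Round $\lambda$ down to a multiple of $1/W$. After this, $c_j-\lambda a_j\le3$. Let

$$G=\{0\}\cup\{\pm(1+\delta)^k:\ k\in\mathbb Z,\ \delta\le(1+\delta)^k\le W/\delta\}.$$

Let $d_j$ be the least element of $G$ that is at least $c_j-\lambda a_j$, and put $\bar c=\lambda a+d$. Then $\bar c\ge c$ and $d_j\le4$.

**Lemma 5** $\operatorname{opt}(\bar c)\le1+O(\delta)$.

**Proof** Let $x$ be optimal for $\bar c$. Since $\bar cx\ge0$, $\lambda ax\le2$, and $d_j\le4$, we have $\sum_j|d_j|x_j\le8K+2$.

If $d_j=\min G$, then $|d_j|\ge W/(2\delta)$, and so $|a_j|x_j=O(\delta)$. Set these components to 0, and divide by $1+O(\delta)$ to restore feasibility. This lowers $\bar cx$ by at most $O(\delta)$. For all other $j$ we have $\bar c_j-c_j\le\delta|d_j|+2\delta$. Hence the new point has $c$-value at least $\operatorname{opt}(\bar c)-O(\delta)$. □

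We call $|a_j|x_j$ the *load* of variable $j$ and $d_jx_j$ its *gain*. The next lemma shows that a small relative imbalance of the loads is cheap to correct.

**Lemma 6** *Let $x'$ satisfy (2) and (3), and let $s'\ge0$. Put*

$$B^+=s'+\sum_{a_j>0}a_jx'_j,\qquad B^-=1+\sum_{a_j<0}|a_j|x'_j.$$

*If $|B^+-B^-|\le\theta\max\{B^+,B^-\}$, then*

$$\operatorname{opt}(\bar c)\ge\lambda-\lambda s'+dx'-(4K+2)\theta.$$

**Proof** A feasible point $x$ with slack $s=1-ax$ has value $\bar cx=\lambda-\lambda s+dx$.

If $B^+\ge B^-$, multiply the components of $x'$ with $a_j>0$ by $B^-/B^+$. The result is feasible, with slack at most $s'$. If $B^+<B^-$, multiply the components with $a_j<0$ by $B^+/B^-$. The result is feasible, with slack $s'+1-B^+/B^-\le s'+\theta$. In both cases the total gain falls by at most $4K\theta$, and $\lambda\le2$. □

We now define $c^*$. For every positive value taken by $d$, its *pool* consists of $K$ variables with this value that have the smallest $|a_j|$. If fewer than $K$ variables have this value, the pool consists of all of them. The *critical numbers* are 1 and the numbers $|a_j|$ for $j$ in a pool. We will use the following consequence of this definition.

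(P) If $d_k>0$ and $|a_k|$ is not critical, then the pool of $d_k$ has $K$ members, and their coefficients are at most $|a_k|$ in absolute value.

A class, and each variable in it, is *protected* if its coefficient is 0 or is, in absolute value, within a factor $\delta^{-4}$ of a positive critical number. Since $d$ takes $O(1)$ positive values, there are $O(1)$ protected classes.

Define $d^*\ge d$ as follows, and put $c^*=\lambda a+d^*$.

- In a protected class, select $K$ variables with the largest values $d_j$, or all its variables if there are fewer. Keep their values, and raise the other values to the smallest selected one.
- In an unprotected class whose largest value $d_j$ is nonnegative, give that value to every variable.
- In any other class, let $d^*_j=|a_j|\max_k d_k/|a_k|$. The maximum is over the unprotected $k$ with $d_k<0$, $a_ka_j>0$, and $|a_k|\ge|a_j|$.

By construction, every unprotected variable $j$ has an unprotected *substitute* $k$ such that $a_ka_j>0$, $|a_k|\ge|a_j|$, and $d_k/|a_k|=d^*_j/|a_j|$. For any $x_j\in[0,1]$, the substitute can carry the load $|a_j|x_j$, and its gain is then $d^*_jx_j$. When $d^*_j>0$, we take the substitute in the class of $j$. A selected variable of a protected class is its own substitute.

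**Lemma 7** *As $c$ varies, only $(nW)^{O(1)}$ different vectors $c^*$ arise.*

**Proof** There are $O(W)$ choices for $\lambda$, and at most $2^L$ for the set of protected classes. On each of the $O(1)$ protected classes, $d^*$ is determined by at most $K$ variables and their values in $G$, where $|G|=O(\log W)$.

Each unprotected class either receives one of $O(1)$ nonnegative values or falls under the third rule. This gives $2^{O(L)}$ choices.

Under the third rule, $-d^*_j/|a_j|$ is a power of $1+\delta$ with $O(\log W)$ possible values. Among the classes of one sign, it is nondecreasing in $|a_j|$. The number of such monotone sequences is $2^{O(L+\log W)}=W^{O(1)}$. □

The main step is to bound the optimal value for $c^*$. The difficulty is that several variables of an optimal solution may have the same substitute.

**Lemma 8** $\gamma_2\operatorname{opt}(c^*)\le\operatorname{opt}(\bar c)+O(\delta)$.

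**Proof** Let $x$ be a vertex of $PS$ that is optimal for $c^*$. After permuting within classes, we may assume that its positive protected variables are all selected. Let $J$ be its support, and put

$$s=1-ax,\qquad u_j=d^*_jx_j,\qquad F=\max\Big\{1,\max_{j}|a_j|x_j\Big\}.$$

Then

$$V:=\operatorname{opt}(c^*)=\lambda-\lambda s+\sum_{j\in J}u_j\ge0,$$

and

$$s+\sum_{a_j>0}a_jx_j=1+\sum_{a_j<0}|a_j|x_j\ge F. \tag{5}$$

We will build points $x'$ that use at most $K$ variables. Members of pools are always chosen last, one at a time. Every pool that we use has $K$ members, so each chosen member can be taken distinct from all the other variables used.

*Case 1: every unprotected $j$ with $x_j=1$ has $|a_j|\le\delta^2F$.*

Keep the protected variables of $x$. If the fractional variable of $x$ exists and is unprotected, move its load to its substitute. Delete each unprotected $j$ with $x_j=1$. If such a $j$ has $u_j>0$, replace it by a member of the pool of $d^*_j$, at value 1. By (P), applied to the substitute of $j$, this pool has $K$ members and the new load is at most $\delta^2F$.

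The resulting point has total gain at least $\sum_ju_j$. Each side of the equation in (5) has changed by at most $K\delta^2F$. Lemma 6 with $s'=s$ gives $\operatorname{opt}(\bar c)\ge V-O(\delta)$.

*Case 2: some unprotected $j$ with $x_j=1$ has $|a_j|>\delta^2F$.*

Since this variable also has $|a_j|\le F$, the definition of a protected class implies that

$$\text{no critical number lies in }[\delta^2F,\ F/\delta^2]. \tag{6}$$

In particular $1<\delta^2F$, so $F$ is the load of a variable of $J$.

We claim that every $j\in J$ has a *light replacement*, possibly empty, with load at most $\delta^2F$ and gain at least $u_j-4\delta^2$. Use the first of the following rules that applies.

- If $u_j\le0$ or $|a_j|>F/\delta^2$, use the empty replacement. In the latter case $x_j<\delta^2$, so $u_j\le4\delta^2$.
- If $j$ is protected and $|a_j|\le\delta^2F$, use $j$ itself at value $x_j$.
- Otherwise, use a member of the pool of $d^*_j$ at value $x_j$.

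To justify the third rule, note that $|a_j|$ is not critical, either because $j$ is unprotected or by (6). By (P), applied to the substitute of $j$, the pool has $K$ members, with coefficients at most $F/\delta^2$ in absolute value. These absolute values are critical, so by (6) they are less than $\delta^2F$. This proves the claim.

Pad $J$ to $K$ elements with dummy elements that have load 0, $u_j=0$, and empty replacements. Label the elements $0,1,\dots,K-1$, so that element 0 has load $F$. For $i\ge1$, let $r_i=|a_i|x_i/F$ if $i$ is a variable with $a_ia_0<0$, and let $r_i=0$ otherwise. Put

$$\tau=\max\Big\{0,\ 1-\sum_{i\ge1}r_i\Big\},\qquad \rho_i=r_i+\frac{\tau}{K-1}.$$

Then $0\le\rho_i\le1$ and $\sum_i\rho_i\ge1$. We may assume that $\rho_1\ge\dots\ge\rho_{K-1}$. By (5), $\tau F\le s$ if $a_0<0$, and $\tau F\le1<\delta^2F$ if $a_0>0$.

Let $i\ge1$ satisfy $\rho_i\ge\delta$, and let $j\in J-\{i\}$. Form $x'$ from:

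- the substitute of element 0, with load $\rho_iF$;
- the substitute of $i$, with load $r_iF$, if $r_i>0$, and the light replacement of $i$ otherwise;
- the light replacements of the $K-2$ elements of $J-\{i,j\}$, which include element 0 when $j\ne0$.

These variables can be taken distinct. The two substitutes have coefficients of opposite signs, and each is either unprotected or the original variable. A nonempty light replacement that is not drawn from a pool is the original protected variable, and this does not occur for element 0.

Let $s'=\tau F/(K-1)$ if $a_0<0$, and $s'=0$ otherwise. In both cases $s'\le s/(K-1)$. The numbers $B^+$ and $B^-$ of Lemma 6 differ by at most $(K+1)\delta^2F$, and one of them is at least $\rho_iF\ge\delta F$. Therefore

$$\operatorname{opt}(\bar c)\ge\lambda-\frac{\lambda s}{K-1}+\sum_{k\in J}u_k-u_j+\rho_iu_0-O(\delta). \tag{7}$$

Since $\rho_1\ge1/(K-1)\ge\delta$, we may take $(i,j)=(1,0)$. This gives

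$$\operatorname{opt}(\bar c)\ge V-(1-\rho_1)u_0-O(\delta),$$

which proves the lemma if $u_0\le0$. It also proves the lemma if $K=2$ or $\rho_2<\delta$, since then $1-\rho_1\le K\delta$ and $u_0\le4$.

So assume that $K\ge3$, $u_0>0$, and $\rho_2\ge\delta$. We average the inequalities (7). Give weight $2/K$ to the pair $(i,j)=(1,0)$, and weight $1-\gamma_2$ to each of the $K-1$ pairs

$$(2,1),\ (1,2),\ \dots,\ (1,K-1).$$

The weights sum to 1, because $(K-1)(1-\gamma_2)=(K-2)/K$. In the average, each $u_k$ with $k\ge1$ has coefficient $\gamma_2$. Since $\gamma_2\ge1/(K-1)$ and $\rho_1\ge\rho_2$, the coefficient of $u_0$ is

$$1-\frac2K+\gamma_2\rho_1+(1-\gamma_2)\rho_2\ \ge\ 1-\frac2K+\frac{\rho_1+(K-2)\rho_2}{K-1}\ \ge\ 1-\frac2K+\frac1{K-1}=\gamma_2.$$

Consequently,

$$\operatorname{opt}(\bar c)\ge\lambda-\frac{\lambda s}{K-1}+\gamma_2\sum_{k\in J}u_k-O(\delta)\ge\gamma_2V-O(\delta).\qquad□$$

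**Proposition 5** *Every rounded instance has a formulation of size $(nW)^{O(1)}$ with guarantee $\gamma_2/(1+O(\delta))$.*

**Proof** Take the inequalities $x\ge0$, and $c^*x\le\operatorname{opt}(c^*)$ for all the vectors $c^*$ counted in Lemma 7. Let $x$ satisfy this system. If $\operatorname{opt}(c)=1$, then Lemmas 5 and 8 give

$$cx\le c^*x\le(1+O(\delta))/\gamma_2.$$

If $\operatorname{opt}(c)=0$, then $c\le0$, because small positive multiples of the unit vectors are feasible. In that case $cx\le0$. Every objective is a positive multiple of one of these two kinds, so the guarantee follows. □

**Proof of Theorem 2** The first case was proved in Section 2, and the remaining lower bounds in Corollary 1. For the remaining upper bounds, choose $\delta$ small in terms of $K$ and $\gamma$. Then combine Lemma 4 with Proposition 5 when $\gamma<\gamma_2$, and with Proposition 4 otherwise. □

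## 5 Further Research

The results above leave the following questions open.

- What is the order of $f(n,W)$ at $\gamma=\gamma_2$ when $K\ge3$? Theorem 2 does not cover this value.
- Where is the second threshold when $m\ge2$? The rounding in Lemma 4 is specific to one constraint.
- What are the thresholds when only nonnegative objectives are considered? Our lower bounds use a guarantee that covers objectives of both signs.
- Is there an explicit family of lifted inequalities for coefficients of both signs, with a fast separation routine, whose guarantee exceeds $1-1/K$ by a constant?

Theorem 1 shows that a family answering the last question must have exponentially many members, already for $K=2$. It does not bound the number of cuts that an algorithm needs for one given objective. Inequalities lifted in all possible orders are natural candidates, since there are enough orders to escape the bound.
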